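# Smoothed Analysis of Inverse Reinforcement Learning with Perturbed Demonstrations at a Single State

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the reward function is unrestricted, a demonstration says nothing about the optimal action at states where the demonstrator is not seen. This paper shows that the conclusion can be reversed if the learner may pay a bonus at the place where it is watching. We consider finite discounted Markov decision problems (MDPs) with known dynamics, and a learner that sees actions and pays bonuses at one state only. Take any MDP and any state, and add small random noise to the rewards and transition probabilities. We prove that, with high probability, polynomially many demonstrations under bonuses of polynomial size yield the exact optimal policy at *every* state, in polynomial time. The demonstrator may be optimal, or Boltzmann with respect to the optimal Q-function. Under a visibility condition and for almost all action failure probabilities, we also give the set of consistent rewards in closed form. Maximum entropy demonstrators behave differently. With $n$ states, uniformly random rewards and discount at most $1/4$, the same task requires $\exp(\Omega(n^{1/3}))$ demonstrations or bonuses of that size, whatever the dynamics.

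## 1 Introduction

Inverse reinforcement learning (IRL) asks which rewards explain the behavior of a demonstrator. Ng and Russell [15] answered this question for a completely known optimal policy. Melo, Lopes and Ferreira [11] treated the perturbed demonstrations of [13, 16], and also allowed the policy to be missing at some states. Their answer separates across states. Where the demonstrator is seen, its advantage function is constrained. Where it is not seen, the advantage function is free, and the learner can only choose a default. Recent closed-form solutions for optimal demonstrators likewise give all actions the same reward at unvisited states [7].

Several later works reduce the ambiguity of IRL by observing the same demonstrator under different conditions. In [4, 17] the dynamics or the discount factor change, and the policy is observed at all states. In [1, 20] the learner adds known rewards across the state space, and observes the resulting policy, occupancy measure or trajectories. Batra [2] varies the reward in order to identify the dynamics, again from the optimal actions at all states. In each case, what is learned about a state comes from behavior that can be watched there. Yet one of the main reasons for inferring a reward is to predict behavior that cannot be watched.

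In this paper we take incompleteness to its extreme. The learner sees the demonstrator at one state, and can add bonuses to the rewards of that state only. It knows the dynamics, but has no features or other structural knowledge of the reward. Our main result (Theorem 7) is that this suffices for every finite discounted MDP, after a small random perturbation in the sense of smoothed analysis [19]. With high probability the learner finds the optimal action at all states, using polynomial time, polynomially many demonstrations and bonuses of polynomial size. To our knowledge, this is the first guarantee that recovers the optimal policy of an unrestricted reward at states that are never observed.

The analysis gives three further results.

- If the hidden states are *visible* in the sense of Definition 3, it suffices to perturb the rewards and the probability that each action fails (Theorem 6). Sparse dynamics then remain sparse. Neither of these two sources of noise can be dropped (Section 6).
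- Under the same condition, and for almost all failure probabilities, the rewards consistent with a Boltzmann demonstrator form an explicit polyhedron (Theorem 5). The advantage of a hidden action is determined if the demonstrator prefers that action over some range of bonuses. Otherwise it is only bounded above.
- Boltzmann and maximum entropy demonstrators [21] leave the same reward ambiguity under complete observation [18]. At a single state they are exponentially far apart in sample complexity, already for uniformly random rewards and discount at most $1/4$ (Theorem 11 and Corollary 12).

The idea is as follows. Under a very large bonus the demonstrator simply maximizes its visits to the observed state, so its policy is known. As the bonus decreases to zero, it revises this policy one hidden state at a time. Each revision puts a corner in a curve that the learner can measure, and the change of slope identifies the revision.

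The sequence of policies is the path of the parametric simplex method [6], which we reconstruct from measurements of a single curve. We control it with the isolation argument of [3, 12]; see [8] for smoothed analysis of discounted games. Reading hidden structure from the singularities of a response is an idea of Fefferman [5]. Our lower bound follows the entropy method of Mandache [10].

## 2 Background

### 2.1 Markov Decision Problems

An MDP has a set $\mathcal X$ of $n\ge2$ states, a set $\mathcal A$ of $k\ge 2$ actions, transition probabilities $\mathsf P$, a reward $r$ and a discount $\gamma\in(0,1)$. We put $m=nk$ and $H=1/(1-\gamma)$. For a pair $e=(x,a)$, the row vector $\mathsf P(e)$ is the distribution of the next state. The optimal value, Q-function and advantage function satisfy

$$Q^*(e)=r(e)+\gamma \mathsf P(e)V^*,\qquad V^*(x)=\max_a Q^*(x,a),\qquad A^*(x,a)=Q^*(x,a)-V^*(x).$$

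Policies are deterministic. A policy $\pi$ *uses* the pairs $(x,\pi(x))$, and it is optimal if all of them have advantage zero. We write $\pi^e$ for the policy obtained from $\pi$ by switching to the pair $e$.

The value of $\pi$ is $G_\pi r_\pi$, where $G_\pi=(I-\gamma\mathsf P_\pi)^{-1}$. The entry $G_\pi(y,x)$ counts discounted visits to $x$ from $y$. Each row of $G_\pi$ sums to $H$, and

$$G_\pi(x,x)\ge1,\qquad G_\pi(y,x)\le\gamma G_\pi(x,x)\quad (y\ne x). \tag{1}$$

### 2.2 Models of the Demonstrator

The *Boltzmann demonstrator* of [11, 13, 16] takes action $a$ at $x$ with probability proportional to $e^{\eta Q^*(x,a)}$. Our algorithm needs only a quantitative form of the requirement, discussed in [11], that optimal actions be the most frequent ones.

**Definition 1 (Reliable demonstrator)** *A demonstrator is $\beta$-reliable if, for every reward that it faces, its action distribution $p$ at a state $x$ satisfies*

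$$p(a)-p(a')\ge\beta\min\{1,\,Q^*(x,a)-Q^*(x,a')\}$$

*whenever $a$ is optimal at $x$ and $a'$ is not.*

An optimal demonstrator that breaks ties uniformly is $(1/k)$-reliable. A Boltzmann demonstrator is $\beta$-reliable with $\beta=\min\{\eta,1\}/(2k)$, because $p(a)\ge1/k$ and $1-e^{-y}\ge\min\{y,1\}/2$ for $y\ge0$.

The *maximum entropy demonstrator* [21] plans differently. It solves

$$Q=r+\gamma\mathsf PV,\qquad V(x)=\eta^{-1}\ln\sum_a e^{\eta Q(x,a)},$$

and takes action $a$ with probability $e^{\eta(Q(x,a)-V(x))}$.

## 3 Inverse Reinforcement Learning at a Single State

We first recall the known solution set, and then describe the experiment studied in the rest of the paper.

### 3.1 Inverse Bellman Equation

Every reward can be written uniquely as

$$r(x,a)=V(x)-\gamma\mathsf P(x,a)V+A(x,a),\qquad \max_aA(x,a)=0, \tag{2}$$

and then $V=V^*$ and $A=A^*$ [11]; see also [4, 9]. The function $V$ is a shaping potential [14]. The Boltzmann distribution at $x$ determines $A(x,\cdot)$ and nothing else. In particular, without bonuses, every choice of optimal actions at the unobserved states is consistent with the data.

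### 3.2 Bonuses and the Response Curve

Fix an *observed state* $o$. All other states, and their state-action pairs, are *hidden*. In a *query*, the learner chooses $b\in[0,\infty)^k$. The demonstrator plans for the reward in which $b_a$ is added to $r(o,a)$ at every visit to $o$. The learner then sees one independent draw from the action distribution at $o$. It sees no trajectories, rewards or return times.

**Lemma 2** *Add $b\ge0$ to the reward of one pair $(o,a)$, and let $g=-A^*(o,a)$ before the change. If $b\le g$, then $V^*$ is unchanged. If $b>g$, then $a$ becomes optimal at $o$, and its Q-value exceeds that of every other action by at least $(b-g)/H$.*

**Proof:** In the first case $V^*$ still solves the Bellman equation. In the second, let $V'\ge V^*$ be the new value and $\Delta=\max_x(V'(x)-V^*(x))$. Taking $a$ once gives $\Delta\ge b-g>0$. At a hidden state the increase is at most $\gamma\Delta$, so the maximum is attained at $o$. Any other action at $o$ now has Q-value at most $V^*(o)+\gamma\Delta=V'(o)-\Delta/H$. □

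Single out two actions at $o$, called $0$ and $1$. Let $\mathcal M_t$, for $t\ge0$, be the MDP in which $o$ has only action $0$, with bonus $t$. Let $\Pi$ be its set of policies and $V_t$ its optimal value. For $\pi\in\Pi$ define

$$z_\pi=G_\pi(\cdot,o),\qquad w_\pi=\gamma\big(\mathsf P(o,0)-\mathsf P(o,1)\big)G_\pi,\qquad s(\pi)=1+w_\pi(o).$$

Thus $z_\pi(x)$ counts visits to $o$ from $x$, and $w_\pi(x)$ measures how the choice at $o$ affects visits to $x$. We have $V_t=\max_{\pi\in\Pi}(G_\pi r_\pi+tz_\pi)$, so each $V_t(x)$ is convex in $t$.

The values of $t$ for which a given policy is optimal form a closed interval. The *path* is the set of policies whose interval has positive length. These intervals cover $[0,\infty)$. The *response curve* is

$$\Psi(t)=t+r(o,0)-r(o,1)+\gamma\big(\mathsf P(o,0)-\mathsf P(o,1)\big)V_t .$$

It is piecewise affine, with slope $s(\pi)$ on the interval of $\pi$. The slope depends on the dynamics but not on the reward, and $|s(\pi)|\le H$.

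Suppose that action $0$ is optimal at $o$ when no bonus is paid. By Lemma 2 it stays optimal when it receives the bonus $t$. Hence $V_t$ is the optimal value of the full MDP with that bonus, and $\Psi(t)\ge0$ is the amount by which action $0$ beats action $1$.

**Definition 3 (Visibility)** *The path is $(\zeta,\omega)$-visible if $z_\pi(x)\ge\zeta$ and $|w_\pi(x)|\ge\omega$ for every policy $\pi$ on the path and every hidden state $x$. It is visible if this holds for some $\zeta,\omega>0$.*

For example, let $o$ be a goal state at which action $0$ stays put and action $1$ restarts from a distribution $\mu$. Then $|w_\pi(x)|\ge\gamma\mu(x)$. By convexity, $z_\pi(x)$ increases along the path. So it suffices that $\mu$ has full support and that the first policy on the path can reach the goal from every state.

## 4 Characterization of the Solution Set

We now show that the slope of $\Psi$ identifies the whole hidden policy, and deduce the set of consistent rewards.

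### 4.1 The Slope of a Policy

Let $\mathsf P^0$ be an arbitrary nominal transition kernel. Suppose that each hidden pair $e=(x,a)$ *fails* with probability $\xi_e\in[0,1)$, in which case the agent stays where it is:

$$\mathsf P(e)=(1-\xi_e)\mathsf P^0(e)+\xi_e\mathbf 1_x,\qquad \mathsf P(o,a)=\mathsf P^0(o,a). \tag{3}$$

**Lemma 4** *If $\pi\in\Pi$ does not use the hidden pair $e=(x,a)$, then $s(\pi)$ does not depend on $\xi_e$. If it does use $e$, then $s(\pi)$ is a constant or strictly monotone function of $\xi_e$, and*

$$\frac{\partial s(\pi)}{\partial\xi_e}=-\frac{w_\pi(x)z_\pi(x)}{H(1-\xi_e)}. \tag{4}$$

**Proof:** The first claim is immediate. In the second case $\xi_e$ enters one row of $I-\gamma\mathsf P_\pi$ affinely. By Cramer's rule, $s(\pi)$ is a ratio of two affine functions of $\xi_e$, with no pole in $[0,1)$. This gives monotonicity.

Differentiating $G_\pi$ gives $\partial s/\partial\xi_e=\gamma w_\pi(x)\big(z_\pi(x)-\mathsf P^0(e)z_\pi\big)$. The equation $z_\pi(x)=\gamma\mathsf P(e)z_\pi$ can be rewritten as

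$$\gamma(1-\xi_e)\big(\mathsf P^0(e)z_\pi-z_\pi(x)\big)=(1-\gamma)z_\pi(x),$$

and (4) follows. □

### 4.2 Closed-Form Solution

Let $\pi(t)$ be a path policy that is optimal at $t$. For a hidden pair $e=(x,a)$ put

$$W_t=\int_0^t z_{\pi(u)}\,du,\qquad D_t(e)=W_t(x)-\gamma\mathsf P(e)W_t,\qquad \bar A(e)=\inf_{t\ge0}D_t(e). \tag{5}$$

These quantities depend only on the dynamics, the path and its switching times. Since $W_t=V_t-V_0$, the advantage of $e$ in $\mathcal M_t$ is

$$A_t(e)=A_0(e)-D_t(e). \tag{6}$$

Therefore $A_0(e)\le\bar A(e)\le0$, and $A_0(e)=\bar A(e)$ if some path policy uses $e$.

**Theorem 5** *For every $\mathsf P^0$ and Lebesgue-almost every $\xi$, the following holds. Let $r$ be any reward for which action $0$ is optimal at $o$ and the path is visible. A reward $r'$ gives the same Boltzmann distribution at $o$ as $r$, for all bonuses $b\ge0$, if and only if*

$$r'(x,a)=V(x)-\gamma\mathsf P(x,a)V+A'(x,a),$$

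*where $V$ is arbitrary and*

- *$A'(o,\cdot)=A^*(o,\cdot)$;*
- *$A'(e)=\bar A(e)$ for every hidden pair used by a path policy;*
- *$A'(e)\le\bar A(e)$ for every other hidden pair.*

*In particular, $\pi(0)$ is optimal for every consistent reward.*

**Proof:** Take $\pi\ne\pi'$ in $\Pi$, and a pair $e=(x,a)$ used by $\pi$ but not by $\pi'$. Fix all failure probabilities except $\xi_e$. By Lemma 4, at most one value of $\xi_e$ gives both $s(\pi)=s(\pi')$ and $w_\pi(x)z_\pi(x)\neq0$. There are finitely many pairs of policies. So for almost every $\xi$, no policy on a visible path shares its slope with another policy of $\Pi$.

Suppose that $r'$ gives the same distributions as $r$, and decompose it as in (2). The advantages at $o$ agree under every bonus. Hence $A'(o,\cdot)=A^*(o,\cdot)$, action $0$ is optimal for $r'$, and the two response curves coincide. Comparing slopes shows that the two rewards have the same path policy at all but finitely many $t$. They therefore have the same $D_t$, and (6) applied to $r'$ gives the last two conditions.

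Conversely, let $r'$ have the stated form and fix $b\ge0$. Consider the optimal value for $r$ with bonus $b$. At $o$ it is at least $V_0(o)$, and its value at $o$ determines its hidden values through the Bellman equations of the hidden states. Since $V_t(o)$ increases continuously to infinity, this optimal value equals $V_0+W_t$ for some $t\ge0$.

Now insert $V+W_t$ into the Bellman equation for $r'$ with bonus $b$. At a hidden pair the residual is $A'(e)-D_t(e)\le0$, with equality on the pairs used by $\pi(t)$. At $(o,a)$ the residual is

$$A^*(o,a)+b_a+\gamma\mathsf P(o,a)W_t-W_t(o),$$

exactly as for $r$. So $V+W_t$ is the optimal value, and the advantages at $o$ agree. □

## 5 Learning from Finitely Many Demonstrations

Theorem 5 uses exact slopes. There are $k^{n-1}$ policies, so some slopes are exponentially close together, and a direct comparison is not feasible. We avoid this by following the path from its known end. At each corner, at most $m$ candidates then have to be told apart.

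### 5.1 Main Results

In this section rewards lie in $[0,1]$ and the demonstrator is $\beta$-reliable. The learner is given $\mathsf P$, $\gamma$ and the numerical parameters in the statements. Its *cost* is the largest of its number of queries, its number of arithmetic operations and its largest bonus. Probabilities are over the instance and the demonstrations.

**Theorem 6** *Fix any $\mathsf P^0$ and any rewards at $o$. Let the hidden rewards $r(e)$ and the failure probabilities $\xi_e$ be independent, with densities at most $\phi$ on $[0,1]$. For $\zeta,\omega,\delta,\varepsilon\in(0,1]$ there is a learner of cost polynomial in*

$$m,\ H,\ \phi,\ 1/\beta,\ 1/\zeta,\ 1/\omega,\ 1/\delta,\ 1/\varepsilon$$

*for which the following holds except with probability $\delta$. If action $0$ is optimal at $o$ and the path is $(\zeta,\omega)$-visible, then the learner outputs the whole path, including an optimal policy for $r$, and it outputs $\bar A$ to within $\varepsilon$ in every entry.*

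To remove the hypotheses, we perturb all transition probabilities. Let $\bar{\mathsf P}$ be any kernel and $\sigma\in(0,1/2]$. A *$\sigma$-smoothed instance* is built from the following independent variables:

- the rewards $r(e)$, with arbitrary densities at most $1/\sigma$ on $[0,1]$;
- rows $U_e$, uniform on the probability simplex, which define $\mathsf P^0(e)=(1-\sigma)\bar{\mathsf P}(e)+\sigma U_e$;
- failure probabilities $\xi_e$, uniform on $[0,\sigma]$, which define $\mathsf P$ by (3).

Each row of $\mathsf P$ is within total variation distance $2\sigma$ of the corresponding row of $\bar{\mathsf P}$. The rewards may be any given ones, moved by at most $\sigma$.

**Theorem 7** *For every $\bar{\mathsf P}$, every state $o$ and every $\delta,\varepsilon\in(0,1]$, there is a learner of cost polynomial in*

$$m,\ H,\ 1/\gamma,\ 1/\sigma,\ 1/\beta,\ 1/\delta,\ 1/\varepsilon$$

*that queries only at $o$ and, with probability at least $1-\delta$ on a $\sigma$-smoothed instance, outputs the optimal action at every state. On the same event it outputs $\bar A$ to within $\varepsilon$, with the optimal action at $o$ playing the role of action $0$.*

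### 5.2 Structure of the Path

We work under the hypotheses of Theorem 6, with the parameters

$$\alpha_0=\frac{\delta\zeta}{8m\phi H},\qquad T=\Big\lceil\frac{2H}{\alpha_0}\Big\rceil,\qquad \frac1\ell=\Big\lceil\frac{8Tm^2\phi^2H^2}{\delta}+\frac{2H}{\varepsilon}\Big\rceil,\qquad \lambda=\frac{\delta\zeta\omega\ell}{32Tm^2\phi H}.$$

Note that $T$ and $\ell$ do not depend on $\omega$. The grid $\Gamma=\{0,\ell,2\ell,\dots,T\}$ has at most $2T/\ell$ points.

**Lemma 8** *In an MDP with fixed dynamics, fix $j$ pairs whose rewards have densities at most $\phi$, and are independent of each other and of all other rewards. The probability that some optimal policy uses none of these pairs, while all of them have advantage at least $-\theta$, is at most $(\phi\theta)^j$.*

**Proof:** On this event, $V^*$ is the optimal value of the MDP with the $j$ pairs deleted. That value does not depend on their rewards. Given it, each of the $j$ rewards must lie in a prescribed interval of length $\theta$. □

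Taking $\theta=0$ shows that, almost surely, $\mathcal M_t$ has a unique optimal policy for every rational $t$. We assume this from now on. The intervals of distinct path policies then meet only at endpoints. We can therefore list the path as $\pi_0,\dots,\pi_J$, where $\pi_j$ is optimal on $[\tau_j,\tau_{j+1}]$, with $\tau_0=0$ and $\tau_{J+1}=\infty$.

Let $z^*=\max_{\pi\in\Pi}z_\pi$. This is the optimal value when the only reward is one unit at $o$. Let $\pi_\infty$ be a policy that attains it.

**Lemma 9** *Except with probability $\delta/2$, the following holds if $z^*(x)\ge\zeta$ at all hidden states.*

*(a) $\pi_J=\pi_\infty$ and $\tau_J\le T/2$.*

*(b) $\tau_{j+1}-\tau_j>\ell$ for all $j$, and consecutive path policies differ at exactly one state.*

**Proof:** For a hidden pair $e=(x,a)$ let $\alpha(e)=z^*(x)-\gamma\mathsf P(e)z^*\ge0$. If $\pi_\infty$ does not use $e$, then $z^*$ equals the corresponding value with $e$ deleted, which does not depend on $\xi_e$. By (3),

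$$\alpha(e)=z^*(x)/H-(1-\xi_e)c,\qquad c=\gamma\big(\mathsf P^0(e)z^*-z^*(x)\big).$$

Suppose that $z^*(x)\ge\zeta$ and $\alpha(e)\le\alpha_0$. Since $\alpha_0\le\zeta/(2H)$, we get $c\ge\zeta/(2H)$. Hence $\xi_e$ lies in an interval of length at most $2H\alpha_0/\zeta$ that is determined by the other variables. Summing over $e$, this happens with probability at most $2m\phi H\alpha_0/\zeta=\delta/4$.

Otherwise $\alpha(e)>\alpha_0$ for every hidden pair not used by $\pi_\infty$. From $tz^*\le V_t\le tz^*+H$ we get $A_t(e)\le H-t\alpha(e)$. This is negative for $t\ge T/2$, which proves (a).

For (b), call a hidden pair *close at $t$* if the optimal policy at $t$ does not use it and $A_t(e)\ge-H\ell$. By Lemma 8, the probability that some $t\in\Gamma$ has two close pairs, or that $t=0$ has one, is at most

$$\frac{2T}{\ell}\cdot\frac{m^2}{2}(\phi H\ell)^2+m\phi H\ell\le\frac\delta4 .$$

Assume that neither happens. The function $A_t(e)$ is $H$-Lipschitz in $t$, because $0\le z_\pi\le H$. So any pair with advantage zero somewhere in $[t-\ell,t+\ell]$ is either used at $t$ or close at $t$.

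Consequently, in the window around any grid point at most two policies are ever optimal, and they differ at one state. In $[0,\ell]$ only one policy is optimal, so $\tau_1>\ell$. Every subinterval of $[0,T]$ of length at most $\ell$ lies in a window. If $\tau_{j+1}-\tau_j\le\ell$ with $j\ge1$, one window would contain the three optimal policies $\pi_{j-1},\pi_j,\pi_{j+1}$, which is impossible. Finally, $\pi_{j-1}$ and $\pi_j$ are both optimal at $\tau_j$, so they differ at one state. □

A *neighbor* of $\pi$ is a policy $\pi^f$, where $f$ is a hidden pair not used by $\pi$.

**Lemma 10** *Except with probability $\delta/4$, the following holds for every $t\in\Gamma$, with $\pi$ the optimal policy at $t$. Let $e=(x,a)$ be a hidden pair not used by $\pi$ such that $z_{\pi^e}(x)\ge\zeta$ and $|w_{\pi^e}(x)|\ge\omega$. Then*

$$|s(\pi^e)-s(\pi')|>2\lambda$$

*for $\pi'=\pi$ and for every neighbor $\pi'\ne\pi^e$ of $\pi$.*

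**Proof:** Fix $t$ and $e$. Fix also the pair $f\ne e$ that defines $\pi'$, or the choice $\pi'=\pi$. Condition on all variables except $\xi_e$.

Let $\tilde\pi$ be an optimal policy of $\mathcal M_t$ with $e$ deleted, with ties broken by a fixed rule. It does not depend on $\xi_e$, and it equals $\pi$ whenever $\pi$ does not use $e$. Neither $\tilde\pi$ nor $\tilde\pi^f$ uses $e$, so their slopes are now constants.

By Lemma 4, $s(\tilde\pi^e)$ is monotone in $\xi_e$. Wherever the two lower bounds hold, its derivative has absolute value at least $\zeta\omega/H$. The set of such $\xi_e$ for which $s(\tilde\pi^e)$ lies in a given interval of length $4\lambda$ therefore has measure at most $4\lambda H/(\zeta\omega)$. A union bound gives

$$\frac{2T}{\ell}\cdot m^2\cdot\frac{4\phi\lambda H}{\zeta\omega}=\frac\delta4 .\qquad□$$

### 5.3 The Algorithm

Divide $[0,T]$ into *cells* of length $\ell/3$. The learner proceeds as follows.

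1. Estimate $\Psi$ at every cell endpoint to within $\varepsilon_0=\lambda\ell/6$. Compute the difference quotient over each cell.
2. Compute $\pi_\infty$, set $\pi=\pi_\infty$, and scan the cells from right to left.
3. If the quotient of the current cell is within $\lambda$ of $s(\pi)$, move on. Otherwise record the left endpoint of the cell as a switching time, and move to the next cell. Replace $\pi$ by the neighbor whose slope is nearest to the quotient of this next cell, and continue from there.
4. Output the policies found. Evaluate (5) with the recorded switching times.

**Proof of Theorem 6:** Assume that action $0$ is optimal at $o$, that the path is $(\zeta,\omega)$-visible, and that the conclusions of Lemmas 9 and 10 hold.

*Measuring the curve.* For $t\le T$ we have $0\le\Psi(t)\le H(T+1)$. Query with bonus $t$ on action $0$ and bonus $b$ on action $1$, and apply Lemma 2.

- If $b\le\Psi(t)-\varepsilon_0/2$, action $0$ is optimal and beats action $1$ by at least $\varepsilon_0/2$.
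- If $b\ge\Psi(t)+\varepsilon_0/2$, action $1$ is optimal and beats action $0$ by at least $\varepsilon_0/(2H)$.

In either case, by reliability and Hoeffding's inequality, the better action is the more frequent of the two in $O\big((H/(\beta\varepsilon_0))^2\ln(1/\delta_0)\big)$ queries, except with probability $\delta_0$. Bisection on $b$ thus keeps $\Psi(t)$ within $\varepsilon_0/2$ of the search interval. We stop when that interval has length at most $\varepsilon_0$ and return its midpoint. Choose $\delta_0$ so that all comparisons succeed except with probability $\delta/4$. Every quotient is then accurate to within $\lambda$.

*Following the path.* We show that the scan moves from $\pi_j$ to $\pi_{j-1}$. Suppose that $\pi=\pi_j$ and that the current cell lies in $[\tau_j,\tau_{j+1}]$. By Lemma 9(a), this holds initially with $j=J$. All cells inside this interval pass the test in step 3. If $j=0$, the scan ends with $\pi_0$.

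If $j\ge1$, the first cell not inside the interval is $C=[c,c+\ell/3]$, where $c<\tau_j\le c+\ell/3$. By Lemma 9(b), the two cells to the left of $C$ lie in $[\tau_{j-1},\tau_j]$. Their quotients are therefore within $\lambda$ of $s(\pi_{j-1})$.

Also by Lemma 9, $\pi_j$ is optimal at some grid point and $\pi_{j-1}$ is its neighbor. Visibility lets us apply Lemma 10. It shows that these two quotients are more than $\lambda$ away from the slope of $\pi_j$ and from the slopes of all its other neighbors.

The test therefore fails at $C$ or at the cell immediately to its left. In both cases the following cell selects $\pi_{j-1}$ and lies inside its interval. The recorded time is within $\ell$ of $\tau_j$. By induction, the learner finds the whole path.

*Estimating the advantages.* We have

$$W_t=tz_{\pi_0}+\sum_{j\ge1}(t-\tau_j)_+\,(z_{\pi_j}-z_{\pi_{j-1}}).$$

By convexity, the differences $z_{\pi_j}-z_{\pi_{j-1}}$ are nonnegative, and their sum is at most $H$. Errors of at most $\ell$ in the switching times thus change $W_t$ by at most $H\ell$, and change $\bar A$ by at most $2H\ell\le\varepsilon$. The infimum in (5) is attained at a switching time or at $0$, since $D_t(e)$ is piecewise affine with final slope $\alpha(e)\ge0$.

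*Cost.* Up to logarithmic factors, the number of queries is $(T/\ell)\big(H/(\beta\lambda\ell)\big)^2$. All bonuses are at most $H(T+1)$. Each slope is computed by solving a linear system. Value iteration to accuracy $\alpha_0/4$ finds $\pi_\infty$, by the gap established in the proof of Lemma 9. The failure probabilities add up to $\delta$. □

### 5.4 Removing the Visibility Condition

**Proof of Theorem 7:** Put $\phi=1/\sigma$ and $\delta'=\delta/(6k)$. Apply Lemma 8 to each pair at $o$ in the full MDP. Except with probability $\delta'$, the optimal action at $o$ beats all others by at least $\delta'/(k\phi)$. Polynomially many queries without bonus then identify it, except with probability $\delta'$. The learner calls it $0$, and calls the next action in a fixed cyclic order $1$.

There are $k$ possible namings. We show that, for each fixed naming, the path is $(\zeta,\omega)$-visible except with probability $3\delta'$, for suitable inverse polynomial $\zeta$ and $\omega$. We then apply Theorem 6 with $\delta'$, conditionally on $\mathsf P^0$ and on the rewards at $o$. The total failure probability is at most $2\delta'+4k\delta'\le\delta$.

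Let $\rho=\delta'/(nm)$. Since $\Pr[U_e(o)<\rho]\le n\rho$, all pairs satisfy $U_e(o)\ge\rho$ except with probability $\delta'$. On this event, every $\pi\in\Pi$ and every hidden $x$ satisfy

$$z_\pi(x)\ge\gamma\mathsf P(x,\pi(x),o)\ge\gamma\sigma\rho/2=:\zeta .$$

By Lemma 9, except with a further probability $\delta'/2$, the path then has at most $L=T/\ell+1$ policies. Recall that $L$ does not depend on $\omega$.

The path and the matrices $G_\pi$, for $\pi\in\Pi$, do not depend on the row $U=U_{(o,1)}$. Condition on all other variables, and fix a path policy $\pi$ and a hidden state $x$. Condition also on the coordinates of $U$ other than $x$ and $o$. Then $U(x)$ is uniform on $[0,S]$, where $S=U(x)+U(o)$ is fixed. The number $w_\pi(x)$ is an affine function of $U(x)$, and by (1) its slope has absolute value

$$\gamma\sigma\big(G_\pi(x,x)-G_\pi(o,x)\big)\ge\gamma\sigma/H .$$

Hence the probability that $S\ge\rho$ and $|w_\pi(x)|<\omega$ is at most $2\omega H/(\gamma\sigma\rho)$. Take $\omega=\delta'\gamma\sigma\rho/(2nLH)$. A union bound over $x$ and over the at most $L$ path policies contributes $\delta'$, as required. □

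### 5.5 Maximum Entropy Demonstrators Revisited

The algorithm depends on corners. A maximum entropy demonstrator rounds all of them off, and its response is analytic in the bonus. The next result shows that polynomially many queries then carry only polylogarithmically many bits.

**Theorem 11** *Fix $\gamma$, $k$ and $\eta$. There is a constant $C$ such that the following holds for every $n$, $\mathsf P$ and $o$, every distribution of rewards in $[0,1]$, and every finite-valued function $f$ of the reward. Consider a learner that makes $N\ge2$ adaptive queries to a maximum entropy demonstrator, with bonuses at most $B\ge2$. It outputs $f(r)$ with probability at most*

$$\frac1{10}+e^{C\ln^3(NB)}\max_y\Pr[f(r)=y].$$

**Proof:** Rescale so that $\eta=1$, rewards lie in $[0,R]$ and bonuses lie in $[0,RB]$. Constants below depend only on $\gamma$, $k$ and $R$.

*Reduction to one variable.* For $v\ge0$, let $V^v$ solve the soft Bellman equations at the hidden states with $V^v(o)=v$. Put $g_a(v)=r(o,a)+\gamma\mathsf P(o,a)V^v$. Each $g_a$ is $\gamma$-Lipschitz. Under bonus $b$, the value at $o$ and the action probabilities are given by

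$$v=\ln\sum_ae^{b_a+g_a(v)},\qquad \ln p(a)=b_a+g_a(v)-v .$$

Here $v\in[0,B']$, where $B'=H(R+RB+\ln k)$. Suppose that the functions $g_a$ of two rewards differ by at most $3\epsilon$ on $[0,B']$. Then the two values of $v$ differ by at most $3H\epsilon$, and the log-probabilities differ by at most $6H\epsilon$. So the two answers to any query are within total variation distance $6H\epsilon$.

*Analytic continuation.* Let $h(o)=1$, and $h(x)=\max_a\gamma\mathsf P(x,a)h$ at hidden states. For $e=(x,a)$ put $\kappa_e=h(x)-\gamma\mathsf P(e)h\ge0$. This vanishes for some action at each hidden state. The function $F^v=V^v-vh$ satisfies $F^v(o)=0$ and

$$F^v(x)=\ln\sum_a\exp\big(r(e)-v\kappa_e+\gamma\mathsf P(e)F^v\big).$$

Therefore $0\le F^v\le C_0:=H(R+\ln k)$. The action probabilities at $x$ are $p_e=\exp\big(r(e)-v\kappa_e+\gamma\mathsf P(e)F^v-F^v(x)\big)$, and they satisfy

$$\sum_ap_e\,e^{v\kappa_e}\le ke^{R+\gamma C_0}=e^{C_0}. \tag{7}$$

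Fix $v>0$. For real $u$, the difference $F^{v+u}-F^v$ is the unique real fixed point of the map

$$\Phi_u(Y)(x)=\ln\sum_ap_e\exp\big(-u\kappa_e+\gamma\mathsf P(e)Y\big),\qquad Y(o)=0.$$

Now let $u$ and $Y$ be complex, with $|u|\le cv$ for some $c\in(0,1)$. By (7) and Jensen's inequality,

$$\sum_ap_e\,\big|e^{-u\kappa_e+\gamma\mathsf P(e)Y}-1\big|\le e^{cC_0+\|Y\|_\infty}-1 .$$

Choose $\rho\in(0,1)$ so that $\nu=e^{2\rho}-1\le1/2$ and $\gamma(1+\nu)/(1-\nu)\le(1+\gamma)/2$. Then choose $c$ so that $cC_0\le\rho$ and $2(e^{cC_0}-1)\le(1-\gamma)\rho/2$.

On the polydisc $\|Y\|_\infty\le\rho$, the map $\Phi_u$ is holomorphic. Its derivative has norm at most $\gamma(1+\nu)/(1-\nu)$, and $\|\Phi_u(0)\|_\infty\le(1-\gamma)\rho/2$. So it is a contraction of the polydisc into itself. Its iterates from $0$ are holomorphic in $u$ and converge uniformly. It follows that

$$u\mapsto g_a(v+u)-\gamma(v+u)\mathsf P(o,a)h$$

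extends holomorphically to $|u|<cv$, with modulus at most $C_0+1$. The subtracted term does not depend on the reward.

*Counting.* By Cauchy's estimate, the $j$th Taylor coefficient of this function, multiplied by $(cv)^j$, is bounded by $C_0+1$. Rounding the first $O(\ln(1/\epsilon))$ of these numbers to precision $\epsilon/4$ determines $g_a$ to within $\epsilon$ on $[v-cv/2,\,v+cv/2]$. The interval $[\epsilon,B']$ is covered by $O(\ln(B'/\epsilon))$ such intervals. The Lipschitz bound handles $[0,\epsilon]$.

Take $\epsilon=1/(60HN)$. We have split the rewards into $M\le e^{C\ln^3(NB)}$ classes, within each of which the functions $g_a$ differ by at most $3\epsilon$ on $[0,B']$.

*Coupling.* Choose a representative of each class. The runs of the learner on $r$ and on its representative can be coupled so that they agree with probability at least $1-6H\epsilon N=9/10$. A run on one fixed representative is independent of $r$, so it outputs $f(r)$ with probability at most $\max_y\Pr[f(r)=y]$. Summing over the $M$ representatives finishes the proof. □

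**Corollary 12** *Fix $k$, $\eta$ and $\gamma\le1/4$. Let the rewards be independent and uniform on $[0,1]$, and let the dynamics be arbitrary and independent of the rewards. A learner that queries a maximum entropy demonstrator, and finds the optimal policy with probability at least $1/2$, needs $NB\ge\exp(\Omega(n^{1/3}))$. The same holds for finding the demonstrator's most likely action at every state.*

**Proof:** Both the optimal and the soft value function have oscillation at most $H$. So an action $a$ can be preferred to $a'$ at $x$ only if $r(x,a)\ge r(x,a')-\gamma H\ge r(x,a')-1/3$. This event has probability $7/9$, independently across states. Every policy therefore has probability at most $(7/9)^n$, and Theorem 11 applies. □

The corollary covers $\sigma$-smoothed instances with uniform rewards. On these same instances, Theorem 7 learns from a Boltzmann demonstrator at polynomial cost.

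## 6 A Simple Example

The following example illustrates the method, and shows why Theorem 6 needs both sources of noise.

Let $k=2$ and $\gamma=1/2$. At $o$, action $0$ stays and earns $1/2$. Action $1$ earns nothing and moves to a uniformly random hidden state. At a hidden state, action $0$ nominally returns to $o$, while action $1$ returns with probability $1/2$ and otherwise stays. All failure probabilities lie in $[0,1/4]$.

Let $c_{x,a}=1/(1-\mathsf P(x,a,x)/2)$ be the discounted time spent at $x$ before returning, so that $1\le c_{x,0}<c_{x,1}<3/2$. If $V^*(o)=2y$, then

$$V^*(x)=2y+\max_a c_{x,a}\big(r(x,a)-y\big). \tag{8}$$

For rewards in $[0,1]$, action $0$ is optimal at $o$, and the path is $(1/2,\,1/(2n))$-visible. Under bonus $t$ we have $y=1/2+t$ and

$$\Psi(t)=y-\frac1{2(n-1)}\sum_{x\ne o}\max_ac_{x,a}\big(r(x,a)-y\big).$$

Each state that strictly prefers action $1$ at $t=0$ contributes one corner. The position of the corner is set by the rewards. Its size, $(c_{x,1}-c_{x,0})/(2(n-1))$, is set by the dynamics and identifies $x$.

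Without failure noise, all corners have the same size. Permuting the rewards among the hidden states then changes no observation. So even with random rewards and unlimited data, the learner cannot tell which states prefer which action.

Without reward noise, all corners can be placed at the same point.

**Proposition 13** *In this example, fix any failure probabilities in $[0,1/4]$. Let $r(x,0)=1$ and $r(x,1)=\mathbf 1_S(x)$, for a uniformly random set $S$ of hidden states. With $N\ge1$ queries to a Boltzmann demonstrator with fixed $\eta$, any learner finds the optimal policy with probability at most $1/10+O(N)2^{-n}$.*

**Proof:** By (8) with $y=1/2$, the optimal policy takes action $1$ exactly on $S$. For every $y\ge0$, the average hidden value depends on $S$ only through the term $\theta_S(1-y)_+$, where

$$\theta_S=\frac1{n-1}\sum_{x\in S}(c_{x,1}-c_{x,0})\in[0,1].$$

The equation for $V^*(o)$ is a contraction. So changing $\theta_S$ by $\epsilon$ changes the Q-values at $o$, and hence the log-probabilities, by $O(\epsilon)$ under any bonus. Split $[0,1]$ into $O(N)$ equal intervals, and apply the coupling step from the proof of Theorem 11. □

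## 7 Concluding Remarks

For a single fixed task, the solution set of [11] leaves every unobserved state free. Our results show how much this depends on the task being fixed. In a smoothed MDP, bonuses at one state expose the optimal policy everywhere, and they do so through perturbed demonstrations alone. The shaping freedom in (2) remains. Under the hypotheses of Theorem 5, the only other freedom is to lower the advantage of actions that are not used on the path.

The guarantees establish polynomial complexity, and should not be read as practical bounds. With the other parameters fixed, our bound on the number of queries in Theorem 6 is of order $m^{22}$ up to logarithms, and we have not tried to reduce it. The bonuses may be much larger than the rewards. The learner must also know the perturbed dynamics, since these are what distinguish one hidden state from another. We do not know the best exponent, or whether the exponent $1/3$ in Corollary 12 is tight.

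Finally, the choice between Boltzmann and maximum entropy noise has no effect on reward ambiguity when all states are observed. With a single observed state, it can decide between polynomial and exponential sample complexity. What a demonstrator reveals about unseen states thus depends on whether it plans as though it will act optimally there.
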